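\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[a4paper,text={16cm,23.5cm},centering]{geometry}
\usepackage[compact,small]{titlesec}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bz}{\bar\zeta_2}
\newcommand{\bw}{\bar\omega}
\newcommand{\tD}{\widetilde D}
\newcommand{\tV}{\widetilde V}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Sharp bounds for the effect of absorption on distance measures for X-ray sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ba\'{\i}llo, C\'arcamo and Getman classify X-ray sources by the normalized Zolotarev, normalized Wasserstein and Kolmogorov distances from their photon interarrival times to the exponential class. They find heavily obscured stars to be the farthest, and name absorption as a plausible cause. We ask whether losing photons at random can really increase these distances, and we answer the question for all stationary ergodic light curves. Let each photon survive with probability $p<1$. The Zolotarev distance never increases: if it equals $x\coth x-1$ before absorption, it lies between $px\coth(px)-1$ and $x\coth x-1$ afterwards, and both bounds are optimal. The other two distances can be multiplied by an arbitrarily large factor. In the worst case, a Wasserstein distance $\varepsilon$ becomes one of exact order $\varepsilon^{(3+p)/4}$, and a Kolmogorov distance $\varepsilon$ becomes one of exact order $\varepsilon\log^{1-p}(1/\varepsilon)$. We also prove that a Poisson background never increases any of the three distances.
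\end{abstract}

\noindent\textit{MSC:} Primary 60G55; secondary 60E15, 42A82, 62P35.

\section{Introduction and motivation}

The photons of a source with constant brightness form a homogeneous Poisson process, so their interarrival times are exponential. On this basis, Ba\'{\i}llo, C\'arcamo and Getman \cite{BCG} measure the variability of a source by the distance from the distribution of its photon interarrival time (PIT) to the exponential one with the same mean. They work with the normalized Zolotarev distance $\bz$, the normalized Wasserstein distance $\bw$ and the Kolmogorov distance $\kappa$. In the data of the Chandra Orion Ultradeep Project (COUP), heavily obscured young stars are farther from exponentiality than lightly obscured ones. The first explanation offered in \cite[Section 5]{BCG} is that the former suffer more interstellar absorption.

This raises a question about the distances themselves. \emph{Can absorption move a source away from the exponential class, and if so, how far?} Absorption deletes photons at random, and random deletion is generally expected to bring a point process closer to a Poisson process.

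The available results support that expectation. For photon counts in a fixed window, Teich and Saleh \cite{TS} show that deletion and Poisson noise move bunched and antibunched statistics towards the Poisson ones; see \cite{Yu} for monotonicity in relative entropy. For renewal processes, the thinned interarrival time is a geometric sum. The standard estimates for such sums show that $\bw$ cannot increase, and that $\bz$ is multiplied by at most the survival probability (see \cite{Kal}). For dependent processes there are bounds on the distance from the whole thinned process to a Poisson process (see \cite{Sch}), but they do not compare the PIT distributions before and after thinning.

The PIT of a variable source are in general dependent, since a flare shortens many consecutive ones. The usual model is a Cox process, which is a renewal process only in the special cases found by Kingman \cite{Kin}. In this model the PIT distribution before absorption does not determine the one after it, and we know of no earlier inequality between their distances to the exponential class. We obtain sharp inequalities for all three distances, with no mixing conditions and no moment conditions beyond a finite mean rate. The expectation above is correct for $\bz$. It is false for $\bw$ and $\kappa$, and the size of the failure is governed by exponents that vary continuously with the amount of absorption.

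Section \ref{S.model} introduces the model and Section \ref{S.results} states the results. The light curves that make them sharp are described in Section \ref{S.examples}. Section \ref{S.coup} returns to the COUP sources, and Section \ref{S.concl} concludes. All proofs are in the Appendix.

\section{The photon emission model}\label{S.model}

A \emph{light curve} is a measurable, nonnegative, stationary and ergodic process $(\lambda(t))_{t\in\R}$ with $\E\lambda(0)=1$. The last condition only fixes the unit of time. Periodic functions with a uniformly distributed phase are included. We put $\Lambda(t):=\int_0^t\lambda(s)\,\dif s$.

Given $\lambda$, photons are emitted as a Poisson process with rate $\lambda(t)$. Each one reaches the detector independently with probability $p$, and the detector adds an independent Poisson background with rate $b\ge0$. The recorded events thus form a Cox process with rate $p\lambda(t)+b$. It is convenient to allow $p>1$ as well, which describes a brighter copy of the source. The typical PIT, denoted by $X_{p,b}$, has the Palm distribution
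\begin{equation}\label{palm}
\Prob(X_{p,b}>t)=\frac{1}{p+b}\,\E\big[(p\lambda(0)+b)\,e^{-p\Lambda(t)-bt}\big],\quad t\ge0,
\end{equation}
with mean $\mu=1/(p+b)$. This is the almost sure limit of the empirical distribution of the observed PIT (see \cite[Chapter 13]{DVJ}).

Let $F$ be the distribution function of $X_{p,b}$ and $G_\mu(t):=1-e^{-t/\mu}$. The distances of \cite{BCG} are
\begin{gather*}
\kappa(p,b):=\sup_{t\ge0}|F(t)-G_\mu(t)|,\qquad
\bw(p,b):=\frac1\mu\int_0^\infty|F(t)-G_\mu(t)|\,\dif t,\\
\bz(p,b):=\frac1{\mu^2}\int_0^\infty\Big|\int_t^\infty(F(s)-G_\mu(s))\,\dif s\Big|\,\dif t.
\end{gather*}
We omit $b$ when it is zero. For $d=\kappa,\bw,\bz$, our aim is therefore to compare $d(p)$ with $d(1)$.

None of the distances depends on the unit of time. Hence, if $d^{(a)}$ refers to the light curve $\lambda(\cdot/a)$, then
\begin{equation}\label{scaling}
d^{(a)}(p)=d(ap),\quad a,p>0.
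\end{equation}

\section{Quantifying the effect of absorption}\label{S.results}

\subsection{The Zolotarev distance}

By Jensen's inequality, a stationary Cox process leaves an interval empty at least as often as the Poisson process with the same mean rate. This classical remark gives (see the Appendix)
\begin{equation}\label{cv}
\bz(p)=\frac{p^2\,\E X_p^2}{2}-1=\frac{\mathrm{CV}^2(X_p)-1}{2},
\end{equation}
where CV is the coefficient of variation. In particular $\mathrm{CV}\ge1$, an inequality stated as a conjecture for Cox processes in \cite{AN}. Our first result describes how (\ref{cv}) depends on $p$. Let
\[
\Psi(x):=x\coth x-1,
\]
which is an increasing bijection of $(0,\infty)$.

\begin{theorem}\label{T.zol}
For every light curve, the following assertions hold.
\begin{enumerate}
\item[(a)] Either $\bz(p)=\infty$ for all $p>0$, or there is a measure $S$ on $(0,\infty)$ such that
\begin{equation}\label{spectral}
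\bz(p)=\int\frac{p^2}{p^2+\xi^2}\,S(\dif\xi)<\infty\quad\text{for all }p>0.
\end{equation}
\item[(b)] If $\bz(1)=\Psi(x)$ with $0<x<\infty$, and $0<p<1$, then
\[
\Psi(px)\le\bz(p)<\Psi(x).
\]
\end{enumerate}
Moreover, for all such $x$ and $p$, both $(\Psi(x),\Psi(px))$ and $(\Psi(x),\Psi(x))$ are limits of pairs $(\bz(1),\bz(p))$ of periodic light curves.
\end{theorem}

The measure $S$ is the spectral measure of the increments of the inverse of $\Lambda$. The lower bound in (b) does not follow from (\ref{spectral}) alone. It uses the monotonicity of this inverse, through a sharp inequality of Landau--Kolmogorov type with a one-sided constraint (Lemma \ref{L.LK}).

\subsection{The Wasserstein and Kolmogorov distances}

For $d=\kappa,\bw,\bz$, the worst possible effect of absorption is measured by
\[
M_d(p,\varepsilon):=\sup\{d(p):\ \lambda\text{ is a light curve with }d(1)\le\varepsilon\}.
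\]
By Theorem \ref{T.zol}, $M_{\bz}(p,\varepsilon)=\varepsilon$ for $p<1$. From now on, $c$ and $C$ are positive constants that depend only on $p$ and may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$.

\begin{theorem}\label{T.main}
Let $0<p<1$. For $0<\varepsilon\le1$,
\begin{enumerate}
\item[(a)] $M_{\bw}(p,\varepsilon)\asymp\varepsilon^{(3+p)/4}$;
\item[(b)] $M_{\kappa}(p,\varepsilon)\asymp\varepsilon\,\big(\log(e/\varepsilon)\big)^{1-p}$.
\end{enumerate}
Both orders are reached by smooth light curves with values in $[1/2,3/2]$. In the opposite direction, every light curve satisfies $\bw(p)\ge c\,\bw(1)$ and $\kappa(p)\ge c\,\kappa(1)$.
\end{theorem}

Thus the ratios $\bw(p)/\bw(1)$ and $\kappa(p)/\kappa(1)$ are unbounded, however small the fixed fraction of lost photons may be.

We outline where the exponents come from. To each light curve we attach a variogram $V$, which does not depend on $p$. Up to errors of order $\min\{\bw(1),\kappa(1)\}$, the distances $\bw(p)$ and $\kappa(p)$ are constant multiples of the $L^1$ and $L^\infty$ norms of $e^{-pt}V'(t)$. Absorption therefore uncovers the behaviour of $V'$ at long lags, which the weight $e^{-t}$ conceals.

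If $\bw(1)\le\varepsilon$, the $L^1$ norm of $V'$ on $[L,L+1]$ is at most $C\varepsilon e^L$. Near the origin we also have $|V'|\le C\varepsilon^{1/2}$, because $\lambda\ge0$. So the $L^2$ norm of $V'$ there is at most $C\varepsilon^{3/4}$. By a principle of Wiener, a local $L^2$ bound for a positive definite function spreads from the origin to every interval (see \cite{Sha,BR}). The bounds $\varepsilon e^L$ and $\varepsilon^{3/4}$ cross when $e^L=\varepsilon^{-1/4}$, and then $e^{-pL}\varepsilon^{3/4}=\varepsilon^{(3+p)/4}$. For $\kappa$, the role of Wiener's principle is played by a logarithmic modulus of continuity, as in Zygmund's theory of smooth functions \cite{Zyg}.

The amplification of $\bw$ requires oscillating correlations. Recall that $\lambda$ is \emph{associated} if any two bounded nondecreasing functions of finitely many of its values have nonnegative covariance. A constant level plus nonnegative flares occurring at Poisson times is an example.

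\begin{corollary}\label{C.assoc}
If the light curve is associated, then $\bw(p)\asymp\bw(1)$ for $0<p<1$.
\end{corollary}

\subsection{Background radiation}

An absorbed source is fainter, so a larger share of its events comes from the background. With respect to this second effect, the three distances agree.

\begin{theorem}\label{T.back}
For every light curve, every $p>0$ and $d=\kappa,\bw,\bz$, the function $b\mapsto d(p,b)$ is nonincreasing on $[0,\infty)$.
\end{theorem}

The cases of $\kappa$ and $\bw$ are elementary. The case of $\bz$ rests on the moment inequality $\E X^3\ge3\,\E X\,\E X^2$ for $X=X_{p,b}$.

\section{Extremal light curves}\label{S.examples}

Four families show that Theorems \ref{T.zol} and \ref{T.main} are sharp. The properties displayed below are verified in the Appendix.

\smallskip\noindent-- \textsl{Pulses.} Let $\lambda$ have period $2x$, be equal to $1/\alpha$ on an interval that occupies a fraction $\alpha\in(0,1)$ of the period, and vanish on the rest. Then
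\begin{equation}\label{ex1}
\bz(p)=(1-\alpha)^2\,\Psi(px),\quad p>0.
\end{equation}
Letting $\alpha\to0$, we see that no source loses its variability faster than an ideal pulsar.

\smallskip\noindent-- \textsl{Slow variation.} Let $\lambda$ be periodic, continuous and positive, with $\E[1/\lambda(0)]=1+\Psi(x)$. Then
\begin{equation}\label{ex2}
\lim_{a\to\infty}\bz^{(a)}(p)=\Psi(x),\quad p>0.
\end{equation}

\smallskip\noindent-- \textsl{Flicker with a scrambled echo.} Let $n$ be a large power of 2 and $N:=\lceil(n\log n)/2\rceil$. The Rudin--Shapiro signs $s_0,\dots,s_{n-1}\in\{-1,1\}$ satisfy $|\sum_js_je^{ij\theta}|\le\sqrt{2n}$ for all real $\theta$ (see \cite{Rud}). Define
\[
\rho_0:=1,\qquad\rho_{\pm(N+j)}:=\frac{s_j}{4\sqrt n}\quad(0\le j<n),\qquad\rho_k:=0\ \text{otherwise}.
\]
As $\sum_k\rho_ke^{ik\theta}\ge1-\sqrt2/2>0$, these are the covariances of a centered stationary Gaussian sequence. Let $(\epsilon_k)_{k\in\mathbb Z}$ be its signs, and let $U$ be independent of it and uniform on $[0,1]$. Fix once and for all a smooth function $\varphi\ne0$, supported in $(0,1/2)$, with $|\varphi'|\le1/2$. We set
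\[
Z(t):=\frac1n\sum_k\epsilon_k\,\varphi(nt-k-U),\qquad\lambda:=1+Z'.
\]
This process is stationary, and it is ergodic because the signs are finitely dependent. For $0<p<1$ and $n$ large enough,
\begin{equation}\label{ex3}
\bw(1)\le Cn^{-2},\qquad\bw(p)\ge c\,n^{-(3+p)/2}.
\end{equation}
The idea of pairing a peak at the origin with a flat polynomial away from it comes from the counterexamples to Wiener's principle in $L^r$, $r<2$ (see \cite{Sha} and \cite[Theorem 7]{BR}).

\smallskip\noindent-- \textsl{One harmonic in four.} For a large integer $n$, let $L:=\log\log n$ and $\xi_j:=(4j+1)\pi/(2L)$. With $U$ uniform on $[0,4L]$, set
\[
\lambda(t):=1+\frac1{n^2}\sum_{j=0}^{n-1}\cos(\xi_j(t+U)).
\]
Put $\delta_n:=L/(\pi n^4)$. For $0<p<1$ and $n$ large enough,
\begin{equation}\label{ex4}
\kappa(1)\le C\delta_n,\qquad\kappa(p)\ge c\,\delta_n(\log n)^{1-p}.
\end{equation}

\section{Consequences for the COUP data}\label{S.coup}

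We have not reanalyzed the data, and the following remarks concern population distances in the model of Section \ref{S.model}. Real absorption depends on the photon energy. However, if the energy spectrum of the source does not change over time, the energies are independent marks and absorption is again an independent thinning.

In that situation, Theorems \ref{T.zol} and \ref{T.back} give $\bz(p,b)\le\bz(1)$ for all $p\le1$ and $b\ge0$. Neither the loss of photons nor the background can then explain the larger Zolotarev distances of heavily obscured stars. The cause has to be sought elsewhere. Candidates are spectra that harden during flares, the intrinsic differences also suggested in \cite{BCG}, the selection of the sample, and estimation error.

Theorem \ref{T.zol} also allows a correction for known absorption. If $\bz(p)=\Psi(y)$, then $\Psi(y)<\bz(1)\le\Psi(y/p)$. For instance, a value $\Psi(1)\approx0.31$ at $p=0.2$ corresponds to an unabsorbed value of at most $\Psi(5)\approx4.00$.

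Finally, normalizing a distance removes the unit of time, but not the influence of brightness. By (\ref{spectral}), of two sources with the same nonconstant light curve and finite $\bz$, the brighter one has the strictly larger distance. Thinning all sources to a common count rate eliminates this effect.

\section{Conclusions}\label{S.concl}

Of the three distances compared in \cite{BCG}, the normalized Zolotarev distance is the only one that absorption and background can never increase. This is a theoretical argument for the distance that performed best in that study. Its extreme values after absorption are given by pulses and by slowly varying sources. The Wasserstein and Kolmogorov distances can be amplified without bound, at the exact rates in Theorem \ref{T.main}. The light curves that reach those rates are specially constructed, and Corollary \ref{C.assoc} shows that Poisson flares change $\bw$ by at most a bounded factor.

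\section*{Appendix}

We first express the distances through void probabilities. We then establish five lemmas, and finally prove the theorems. Norms refer to $(0,\infty)$. We write $D_t:=\Lambda(t)-t$, and we denote by $\Prob^0$ the probability with density $\lambda(0)$ with respect to $\Prob$, and by $\E^0$ its expectation.

Let $a\in\{0,1\}$ and $I_t:=\Lambda(t)-at$, and let $\phi\in C^1$ have a bounded derivative on the range of $(I_t)_{t\ge0}$. Then
\begin{equation}\label{deriv}
\frac{\dif}{\dif t}\,\E\phi(I_t)=\E\big[(\lambda(0)-a)\,\phi'(I_t)\big],\quad t\ge0.
\end{equation}
Indeed, $I_t$ has the law of $-I_{-t}$, and $\phi(-I_{-t})-\phi(0)=\int_0^t(\lambda(-s)-a)\phi'(-I_{-s})\,\dif s$. We take expectations and shift time by $s$. The right-hand side of (\ref{deriv}) is continuous by dominated convergence.

Let $v_p(t):=\E e^{-p\Lambda(t)}$. The ergodic theorem gives $\Lambda(t)/t\to1$ a.s. as $|t|\to\infty$, so $v_p(\infty)=0$. By (\ref{palm}) and (\ref{deriv}),
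\begin{equation}\label{stoploss}
(p+b)\,\E(X_{p,b}-t)_+=e^{-bt}v_p(t).
\end{equation}
The function $g_{p,b}(t):=e^{-bt}(v_p(t)-e^{-pt})$ vanishes at $0$ and $\infty$, is nonnegative by Jensen's inequality, and has derivative $(p+b)(F-G_\mu)$. Therefore
\begin{equation}\label{norms}
\kappa(p,b)=\frac{\|g_{p,b}'\|_\infty}{p+b},\qquad\bw(p,b)=\|g_{p,b}'\|_1,\qquad\bz(p,b)=(p+b)\int_0^\infty g_{p,b}.
\end{equation}
Formula (\ref{cv}) follows from (\ref{stoploss}) and (\ref{norms}). For $g_p:=g_{p,0}$ we also have
\begin{equation}\label{gprime}
g_p'(t)=p\,e^{-pt}\,\E^0\big[1-e^{-pD_t}\big].
\end{equation}

Define $\tau(u):=\sup\{t:\Lambda(t)\le u\}$ and $\tD_u:=\tau(u)-u$, for $u\in\R$. The function $\tau$ is nondecreasing and right-continuous, $\tau(u)/u\to1$ a.s. as $|u|\to\infty$, and
\begin{equation}\label{inverse}
\tau(u)\ge t\iff\Lambda(t)\le u.
\end{equation}
Let $Y$ be a standard exponential variable, independent of $\lambda$. The time change in the next lemma is classical (see \cite{Kin,GH}); we include the short proof.

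\begin{lemma}\label{L.time}
Under $\Prob^0$, the process $\tau$ has stationary increments, $\tau(0)=0$, $\E^0\tau(u)=u$, and $\tau(Y/p)$ has the law of $X_p$.
\end{lemma}

\begin{proof}
Shifting $\lambda$ by $t$ replaces $\tau(u)$ with $\tau(u+\Lambda(t))-t$. Let $J_r$ be a fixed bounded measurable function of finitely many increments $\tau(r+u_i)-\tau(r)$. By the ergodic theorem, a.s.,
\[
\E^0J_r=\lim_{T\to\infty}\frac1T\int_0^TJ_{r+\Lambda(t)}\,\lambda(t)\,\dif t=\lim_{T\to\infty}\frac1T\int_r^{r+\Lambda(T)}J_u\,\dif u,
\]
and the last limit does not depend on $r$. In the same way, $\Prob^0(\tau(0)=0)=1$, because $\tau(\Lambda(t))=t$ for $\dif\Lambda$-almost every $t$. For $u>0$, the averages $\tau(nu)/n$ of the nonnegative stationary increments converge to $u$, so $\E^0\tau(u)=u$. Finally, (\ref{inverse}) gives $\Prob^0(\tau(Y/p)\ge t)=\E^0e^{-p\Lambda(t)}$, which is the continuous function (\ref{palm}) with $b=0$.
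\end{proof}

Put $z(x):=x\coth x$ and $q(x):=x^2/\sinh^2x$, so that $z(x)-q(x)=x\Psi'(x)$. The next proof cuts a path at its critical points, a familiar device in one-dimensional variational problems with periodic minimizers (see, e.g., \cite{Mul}).

\begin{lemma}\label{L.LK}
Let $\sigma$ be a positive stationary process with $C^2$ paths, such that $\sigma''\le\sigma$ and $\E\sigma=1$. If $\E[\sigma^2+\sigma'^2]=z(x)$ for some $x>0$, then $\E[\sigma^2-\sigma'^2]\ge q(x)$.
\end{lemma}

\begin{proof}
A computation gives
\[
-\frac{q'(y)}{z'(y)}=\frac{y}{\sinh y}\cdot\frac{4(y\cosh y-\sinh y)}{\sinh2y-2y}.
\]
In the second quotient, the coefficients of $y^{2j+1}$ ($j\ge1$) in the numerator and denominator are positive, and their ratio $j4^{1-j}$ decreases with $j$. A quotient of power series with this property is decreasing (see \cite{BK}). So $-q'/z'$ decreases from the value $1$. If $s\in(0,1)$ is its value at $x$, then $q+sz$ attains its minimum over $[0,\infty)$ at $x$. Define
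\[
\gamma:=\frac{1-s}{1+s},\qquad k:=\frac{q(x)+sz(x)}{1+s},\qquad B(w):=w^2-2kw+k.
\]
As $q(0)=z(0)=1$, we have $0<k\le1$, and hence $B\ge0$.

We claim that $B(\sigma)-\gamma\sigma'^2$ has a nonnegative integral between any two zeros of $\sigma'$. The integrand is nonnegative where $\sigma'=0$, so it suffices to consider a bounded component $(u_0,u_1)$ of $\{\sigma'\neq0\}$. Reversing time if necessary, assume that $\sigma'>0$ on it, and write $\sigma(u_0)=r$ and $\sigma(u_1)=r\cosh y$. As $(\sigma^2-\sigma'^2)'=2\sigma'(\sigma-\sigma'')\ge0$, we have $\sigma'\le\sqrt{\sigma^2-r^2}$ on the component. Taking $w=\sigma(u)$ as the variable of integration and using $B\ge0$, we obtain
\begin{align*}
\int_{u_0}^{u_1}\big(B(\sigma)-\gamma\sigma'^2\big)\,\dif u
&\ge\int_r^{r\cosh y}\Big(\frac{B(w)}{\sqrt{w^2-r^2}}-\gamma\sqrt{w^2-r^2}\Big)\dif w\\
&=\int_0^y\big(B(r\cosh\theta)-\gamma r^2\sinh^2\theta\big)\,\dif\theta\\
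&=y\Big(\bar r^2\,\frac{q(y)+sz(y)}{1+s}-2k\bar r+k\Big)\ \ge\ yk(\bar r-1)^2,
\end{align*}
where $\bar r:=r\sinh(y)/y$. This proves the claim.

By Poincar\'e's recurrence theorem, a.s. $\sigma$ is not strictly monotone on any half-line, so $\sigma'$ has arbitrarily large zeros. The ergodic theorem and the claim then give $\E[B(\sigma)-\gamma\sigma'^2]\ge0$, that is, $\E[\sigma^2-\gamma\sigma'^2]\ge k$. Multiplying by $1+s$ yields $\E[\sigma^2-\sigma'^2]+sz(x)\ge q(x)+sz(x)$.
\end{proof}

We use the following facts about an even negative definite function $W:\R\to\R$ with $W(0)=0$ (see \cite{BF}). The function $\sqrt W$ is subadditive. If $W$ is continuous, then
\begin{equation}\label{LK}
W(t)=a_0t^2+\int_{(0,\infty)}(1-\cos\xi t)\,\nu(\dif\xi),
\end{equation}
where $a_0=\lim_{t\to\infty}W(t)/t^2\ge0$ and $\nu$ is a measure with $\int\min\{\xi^2,1\}\,\dif\nu<\infty$.

Since $D_t$ need not have a finite variance, we replace the square with
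\[
H(x):=\sqrt{1+x^2}-1\asymp\min\{x^2,|x|\}.
\]
This is a Bernstein function of $x^2$, so it is negative definite. Its derivative $H'$ is increasing, $1$-Lipschitz and bounded by $1$, and $|H'(x)-x|\le CH(x)$. We define
\[
V(t):=\E H(D_t),\quad\tV(t):=\E^0H(\tD_t),\quad A(t):=\E^0H'(D_t),\quad Q(t):=\E^0\min\{D_t^2,1\}.
\]
The function $V$ is even and negative definite, because $V(t-s)=\E H(D_t-D_s)$. By Lemma \ref{L.time}, so is $\tV$. By (\ref{deriv}), $V\in C^1(\R)$ and $V'(t)=A(t)-\E H'(D_t)$ for $t\ge0$. As $\E D_t=0$, it follows that
\begin{equation}\label{VA}
|V'(t)-A(t)|\le CV(t),\quad t\ge0.
\end{equation}
All the error terms below are controlled by $\eta:=\E e^{-X_1}-1/2$.

\begin{lemma}\label{L.eta}
We have $0\le\eta\le\min\{\bw(1),\kappa(1)\}$, and
\[
V(t)+\tV(t)+Q(t)\le C\eta\,(1+t)^2,\quad t\ge0.
\]
Moreover, $V(t)\le C\kappa(1)\,t$ for $0\le t\le1$.
\end{lemma}

\begin{proof}
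Integration by parts gives $\eta=\int_0^\infty e^{-t}g_1'(t)\,\dif t=\int_0^\infty e^{-t}g_1(t)\,\dif t$. With (\ref{norms}), this proves the first assertion. Let $\psi(x):=e^{-x}-1+x$, and note that $H\le C\psi$. Since $\E\psi(D_t)=e^tg_1(t)\le e^t\kappa(1)t$, the last assertion follows.

From the formula for $\eta$ above, and from Lemma \ref{L.time}, we get the two expressions
\[
\eta=\int_0^\infty e^{-2t}\,\E\psi(D_t)\,\dif t=\int_0^\infty e^{-2u}\,\E^0\psi(\tD_u)\,\dif u.
\]
Hence $\int_0^2W\le C\eta$ for $W=V$ and $W=\tV$. For $t\in[0,1]$, integrating $W(t)\le2W(s)+2W(s-t)$ over $s\in[1,2]$ gives $W(t)\le C\eta$. The subadditivity of $\sqrt W$ extends this to $W(t)\le C\eta(1+t)^2$ for all $t\ge0$.

It remains to bound $Q$. Fix $t\ge0$ and $x\in(0,1)$, and put $R:=t+1$. By (\ref{inverse}), $D_t>x$ implies $\tD_{t+x}<-x$, while $D_t<-x$ implies $t>x$ and $\tD_{t-x}\ge x$. For $u\in[0,R]$, we write $\tD_u=\tD_s-(\tD_s-\tD_u)$ and average over $s\in[R,2R]$. The stationarity of the increments gives
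\[
\Prob^0(|\tD_u|\ge x)\le\frac2R\int_0^{2R}\Prob^0(|\tD_s|\ge x/2)\,\dif s.
\]
Consequently,
\[
Q(t)=\int_0^12x\,\Prob^0(|D_t|>x)\,\dif x\le\frac4R\int_0^{2R}\E^0\min\{4\tD_s^2,1\}\,\dif s\le C\sup_{[0,2R]}\tV\le C\eta R^2.\qedhere
\]
\end{proof}

The next lemma expresses $\bw(p)$ and $\kappa(p)$, for every $p$, in terms of the single function $V$.

\begin{lemma}\label{L.lin}
For every $p>0$,
\[
\Big|\bw(p)-p^2\int_0^\infty e^{-pt}|V'(t)|\,\dif t\Big|+\Big|\kappa(p)-p\sup_{t\ge0}e^{-pt}|V'(t)|\Big|\le C\eta.
\]
\end{lemma}

\begin{proof}
By (\ref{norms}), (\ref{VA}) and Lemma \ref{L.eta}, it suffices to show that $\Delta(t):=g_p'(t)-p^2e^{-pt}A(t)$ satisfies $\|\Delta\|_1+\|\Delta\|_\infty\le C\eta$. From (\ref{gprime}),
\[
|\Delta(t)|\le p\,\E^0\Big[e^{-pt}\,\big|e^{-pD_t}-1+pH'(D_t)\big|\Big].
\]
On $\{D_t\ge-1\}$, the integrand is at most $Ce^{-pt}\min\{D_t^2,1\}$. On $\{D_t<-1\}$, an event of $\Prob^0$-probability at most $Q(t)$, it is at most $e^{-p\Lambda(t)}+Ce^{-pt}$. Moreover,
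\[
e^{-p\Lambda(t)}\le e^{-p(t/2-1)}+\Prob^0\big(\Lambda(t)\le Y/p<t/2-1\,\big|\,\lambda\big).
\]
By (\ref{inverse}), the last event implies $\tD_{Y/p}>1+t/2$. Therefore
\[
|\Delta(t)|\le Ce^{-pt/2}Q(t)+p\,\Prob^0\big(\tD_{Y/p}>1+t/2\big).
\]
Both the supremum and the integral of the last probability are at most $C\,\E^0H(\tD_{Y/p})=C\,\E\tV(Y/p)$. Lemma \ref{L.eta} completes the proof.
\end{proof}

Let $a_0$ and $\nu$ correspond to $W=V$ in (\ref{LK}), and write $\bar\nu(y):=\nu((y,\infty))$. We split $V=V_\flat+V_\sharp$, where $V_\sharp(t):=\int_{(1,\infty)}(1-\cos\xi t)\,\nu(\dif\xi)$. Since $a_0+\int_{(0,1]}\xi^2\,\dif\nu\le3V(1)$, the function $V_\flat$ is $C^1$ and $|V_\flat'(t)|\le C\eta|t|$. Thus $f:=V_\sharp'$ is continuous and odd, and
\begin{equation}\label{Vf}
|V'(t)-f(t)|\le C\eta\,|t|.
\end{equation}
If $\kappa(1)=0$ or $\bw(1)=0$, then $\eta=0$, $D\equiv0$ and all the distances vanish. We exclude this trivial case. Part (b) of the following lemma is the form of Wiener's principle that we need.

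\begin{lemma}\label{L.f}
The function $f$ has the following properties.
\begin{enumerate}
\item[(a)] $|f(t)|\le C\min\big\{\sqrt\eta,\ \kappa(1)\log(e/\kappa(1))\big\}+C\eta(1+|t|)^2$, for all $t\in\R$.
\item[(b)] $\int_\R e^{-|t-L|}f(t)^2\,\dif t\le\int_\R e^{-|t|}f(t)^2\,\dif t+C\eta^2$, for all $L\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\xi\ge y$, the mean of $1-\cos\xi t$ over $t\in[0,1/y]$ is at least $1-\sin1$. Hence $\bar\nu(y)\le C\sup_{[0,1/y]}V$, and Lemma \ref{L.eta} gives
\begin{equation}\label{tails}
\bar\nu(1)\le C\eta,\qquad\bar\nu(y)\le C\kappa(1)/y\quad(y\ge1).
\end{equation}
Let $0<h\le1$. The mean of $f$ over any interval of length $h$ is bounded in absolute value by
\[
\beta(h):=\int_{(1,\infty)}\min\{2/h,\xi\}\,\nu(\dif\xi)=\bar\nu(1)+\int_1^{2/h}\bar\nu(y)\,\dif y\le C\min\Big\{\frac\eta h,\ \kappa(1)\log\frac eh\Big\}.
\]
Since $\lambda\ge0$ and $H'$ is increasing and $1$-Lipschitz, $A(t)+t$ is nondecreasing. So, for $t\ge0$,
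\[
A(t)\le\frac1h\int_t^{t+h}A+h,\qquad\text{and}\qquad A(t)\ge\frac1h\int_{t-h}^tA-h\quad\text{if }t\ge h.
\]
If $t<h$, then $A(t)\ge A(0)-t\ge-h$. By (\ref{VA}), (\ref{Vf}) and Lemma \ref{L.eta}, $|f(t)-A(t)|\le C\eta(1+t)^2$. It follows that $|f(t)|\le h+\beta(h)+C\eta(1+t)^2$. The choices $h=\sqrt\eta$ and $h=\kappa(1)$ prove (a).

For (b), call the left-hand side $J(L)$. Suppose first that $\int_{(1,\infty)}\xi\,\dif\nu<\infty$, so that $f(t)=\int_{(1,\infty)}\xi\sin(\xi t)\,\nu(\dif\xi)$. By Fubini's theorem, with integrals over $(1,\infty)^2$,
\begin{align*}
J(L)&=\iint\xi\xi'\Big[\frac{\cos(L(\xi-\xi'))}{1+(\xi-\xi')^2}-\frac{\cos(L(\xi+\xi'))}{1+(\xi+\xi')^2}\Big]\nu(\dif\xi)\,\nu(\dif\xi')\\
&\le J(0)+2\iint\frac{\xi\xi'}{1+(\xi+\xi')^2}\,\nu(\dif\xi)\,\nu(\dif\xi')\le J(0)+\frac{\bar\nu(1)^2}2.
\end{align*}
In general, we apply this to $e^{-s\xi^2/2}\nu(\dif\xi)$, which replaces $f$ with its convolution with the centered normal density of variance $s$. As $f$ is continuous and of polynomial growth, we may let $s\to0$ by dominated convergence. Now (b) follows from (\ref{tails}).
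\end{proof}

\begin{proof}[Proof of Theorem \ref{T.zol}]
If $\E^0\tau(1)^2=\infty$, then (\ref{cv}) and Lemma \ref{L.time} give $\bz(p)=\infty$ for all $p$. Otherwise, $W(u):=\E^0\tD_u^2$ is finite, even and negative definite. It is continuous, because $\tau(u)\downarrow0$ as $u\downarrow0$ and $\sqrt W$ is subadditive. The $L^2$ ergodic theorem gives $W(n)/n^2\to0$. Hence (\ref{LK}) can be written as
\[
W(u)=\int_{(0,\infty)}\frac{2(1-\cos\xi u)}{\xi^2}\,S(\dif\xi).
\]
By (\ref{cv}) and Lemma \ref{L.time}, $\bz(p)=p^2\,\E W(Y/p)/2$. Since $\E[1-\cos(\xi Y/p)]=\xi^2/(p^2+\xi^2)$, we obtain (a), and with it the upper bound in (b).

For the lower bound, let $\chi_\delta$ be a smooth probability density supported in $[-\delta,\delta]$, and let $K_\delta$ be its convolution with $e^{-|u|}/2$. Under $\Prob^0$, the process
\[
\sigma_\delta(u):=\int_\R K_\delta(u-r)\,\dif\tau(r)
\]
is smooth, positive and stationary with mean $1$, and $\sigma_\delta-\sigma_\delta''=\chi_\delta*\dif\tau\ge0$. The spectral representation of a process with stationary increments (see \cite[Chapter XI]{Doob}) gives
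\[
\E^0[\sigma_\delta^2\pm\sigma_\delta'^2]=1+\int|\widehat\chi_\delta(\xi)|^2\,\frac{1\pm\xi^2}{(1+\xi^2)^2}\,S(\dif\xi).
\]
As $\delta\to0$, these two quantities tend to $1+\bz(1)=z(x)$ and to $z(x)-\bz'(1)$, where the prime denotes the derivative in $p$. By Lemma \ref{L.LK} and the continuity of $q\circ z^{-1}$, we get $\bz'(1)\le z(x)-q(x)=x\Psi'(x)$.

Now write $\bz(p)=\Psi(x(p))$, and apply this inequality to the light curve $\lambda(\cdot/p)$. By (\ref{scaling}), it becomes $p\,x'(p)\le x(p)$. So $x(p)/p$ is nonincreasing, and $x(p)\ge p\,x(1)$ for $p<1$. This proves (b).

The last assertion follows from (\ref{ex1}) and (\ref{ex2}), which we now check. For the pulses, $\dif\tau$ is $\alpha$ times Lebesgue measure plus atoms of mass $2x(1-\alpha)$ on a uniformly shifted lattice of step $2x$. Its Fourier series shows that $S$ consists of masses $2(1-\alpha)^2$ at the points $\pi j/x$, $j\ge1$. The expansion $\Psi(y)=\sum_{j\ge1}2y^2/(y^2+\pi^2j^2)$ then gives (\ref{ex1}). For slow variation, (\ref{norms}) and dominated convergence give
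\[
1+\bz(a)=\int_0^\infty\E e^{-a\Lambda(t/a)}\,\dif t\longrightarrow\E[1/\lambda(0)]\quad\text{as }a\to\infty.
\]
By (\ref{scaling}), this is (\ref{ex2}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T.main}]
\textsl{Upper bound in (a).} Let $\bw(1)\le\varepsilon$, so that $\eta\le\varepsilon$. Lemma \ref{L.lin} with $p=1$ and (\ref{Vf}) give
\begin{equation}\label{L1}
\int_\R e^{-|t|}|f(t)|\,\dif t\le C\varepsilon.
\end{equation}
Using Lemma \ref{L.f}(a) twice,
\[
f(t)^2\le C\varepsilon^{1/2}|f(t)|+C\varepsilon(1+|t|)^2|f(t)|\le C\varepsilon^{1/2}|f(t)|+C\varepsilon^{3/2}(1+|t|)^4.
\]
Hence $\int_\R e^{-|t|}f(t)^2\,\dif t\le C\varepsilon^{3/2}$. By Lemma \ref{L.f}(b) and the Cauchy--Schwarz inequality, $\int_j^{j+1}|f|\le C\varepsilon^{3/4}$ for every $j\ge0$. By (\ref{L1}), the same integral is at most $C\varepsilon e^j$. Lemma \ref{L.lin} and (\ref{Vf}) now yield
\[
\bw(p)\le C\varepsilon+C\sum_{j\ge0}e^{-pj}\min\{\varepsilon e^j,\varepsilon^{3/4}\}\le C\varepsilon^{(3+p)/4},
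\]
where we split the sum at $e^j=\varepsilon^{-1/4}$ into two geometric series.

\smallskip
\textsl{Upper bound in (b).} The function $\varepsilon(\log(e/\varepsilon))^{1-p}$ increases on $(0,1]$, so we may assume that $\kappa(1)=\varepsilon$. Put $\ell:=\log(e/\varepsilon)$. Lemma \ref{L.lin} with $p=1$ gives $|V'(t)|\le C\varepsilon e^t$ for $t\ge0$. Together with Lemma \ref{L.f}(a) and (\ref{Vf}), this shows that
\[
|V'(t)|\le C\varepsilon\min\{e^t,\ell\}+C\varepsilon(1+t)^2.
\]
As $\min\{e^t,\ell\}\le e^{pt}\ell^{1-p}$, Lemma \ref{L.lin} gives $\kappa(p)\le C\varepsilon\ell^{1-p}$.

\smallskip
\textsl{Lower bounds.} For large $n$, the last two light curves of Section \ref{S.examples} are smooth and satisfy $|\lambda-1|\le1/2$ and $|D_t|\le1$ for all $t$. Let $V_0(t):=\E D_t^2/2$. By (\ref{deriv}), $V_0'(t)=\E^0D_t$. Taylor's formula in (\ref{gprime}) then gives, for $0<p\le1$,
\begin{equation}\label{taylor}
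|g_p'(t)-p^2e^{-pt}V_0'(t)|\le Ce^{-pt}V_0(t),\quad t\ge0.
\end{equation}

For the flicker, $D_t=Z(t)-Z(0)$, so $V_0\le n^{-2}$. The signs have covariances $r_k=(2/\pi)\arcsin\rho_k$, and $|r_k|\asymp|\rho_k|$. The function $\Phi(x):=\int\varphi(y)\varphi(y+x)\,\dif y$ is nonzero and supported in $(-1/2,1/2)$, and
\[
\E[Z(0)Z(t)]=\frac1{n^2}\sum_kr_k\,\Phi(nt-k),\qquad V_0'(t)=-\frac1n\sum_kr_k\,\Phi'(nt-k).
\]
The terms of the last sum have disjoint supports. The term $k=0$ contributes at most $Cn^{-2}$ to $\int_0^\infty e^{-pt}|V_0'(t)|\,\dif t$. Each of the $n$ terms with $N\le k<N+n$ contributes an amount of exact order $n^{-2}\,n^{-1/2}\,n^{-p/2}$, since $|t-\frac12\log n|\le2$ on its support. By (\ref{norms}) and (\ref{taylor}),
\[
c\,n^{-(3+p)/2}-Cn^{-2}\le\bw(p)\le Cn^{-(3+p)/2},\quad0<p\le1.
\]
This proves (\ref{ex3}).

For the trigonometric light curve, $\mathrm{Cov}(\lambda(0),\lambda(t))=\frac12n^{-4}\sum_{j<n}\cos\xi_jt$. Therefore
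\[
V_0(t)=\frac1{2n^4}\sum_{j<n}\frac{1-\cos\xi_jt}{\xi_j^2}\le C\delta_nL,\qquad V_0'(t)=\delta_n\,\Sigma\Big(\frac{\pi t}{2L}\Big),
\]
where $\Sigma(x):=\sum_{j<n}\sin((4j+1)x)/(4j+1)$. Note that $|\Sigma|\le\Sigma(\pi/2)\asymp\log n=e^L$. Sums of consecutive terms $\sin((4j+1)x)$ are bounded by $1/|\sin2x|$. So Abel summation gives, for $0<x<\pi/2$ and every integer $k\ge0$,
\[
|\Sigma(x)|\le kx+\frac1{(4k+1)\sin2x}.
\]
Let $x=\pi t/(2L)$. If $0<t\le L/2$, the choice $k=\lceil1/x\rceil$ gives $|\Sigma(x)|\le C$. If $L/2\le t\le L-1$, the choice $k=0$ gives $|\Sigma(x)|\le L/2\le t$. If $t\ge L-1$, then $|\Sigma(x)|\le Ce^L\le Ce^t$. Thus $|V_0'(t)|\le C\delta_ne^t$ for all $t\ge0$, and hence also $V_0(t)\le C\delta_ne^t$. By (\ref{taylor}), $\kappa(1)\le C\delta_n$. At $t=L$, the same formula gives $\kappa(p)\ge\delta_ne^{-pL}(ce^L-CL)$. This proves (\ref{ex4}).

Given a small $\varepsilon$, choose the least admissible $n$ for which the first bound in (\ref{ex3}), respectively (\ref{ex4}), is at most $\varepsilon$. In the first case $n^{-2}\asymp\varepsilon$. In the second, $\delta_n\asymp\varepsilon$ and $\log n\asymp\log(e/\varepsilon)$. This yields the lower bounds in (a) and (b) for small $\varepsilon$. They extend to all $\varepsilon\le1$, since $M_d(p,\cdot)$ is nondecreasing.

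\smallskip
\textsl{The opposite direction.} As $e^{-t/p}\le e^{-t}$, Lemmas \ref{L.eta} and \ref{L.lin} give $d(1/p)\le C\,d(1)$, for $d=\bw,\kappa$ and every light curve. We apply this to $\lambda(\cdot/p)$. By (\ref{scaling}), it reads $d(1)\le C\,d(p)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C.assoc}]
A measurable, stationary and integrable process is continuous in $L^1$, so $\Lambda(t)$ is the $L^1$ limit of its Riemann sums. Association and (\ref{deriv}) then give $V'(t)=\mathrm{Cov}(\lambda(0),H'(D_t))\ge0$ for $t\ge0$. By Lemma \ref{L.eta},
\[
\int_0^\infty e^{-pt}|V'(t)|\,\dif t=p\int_0^\infty e^{-pt}V(t)\,\dif t\le C\eta.
\]
Lemma \ref{L.lin} yields $\bw(p)\le C\eta\le C\bw(1)$. The reverse inequality is part of Theorem \ref{T.main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T.back}]
After a change of the unit of time, any rate $p\lambda+b$ is again a light curve. So it suffices to prove that $d(1,b)\le d(1)$ for all light curves and all $b>0$.

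We have $g_{1,b}'=e^{-bt}(g_1'-bg_1)$ and $0\le g_1(t)\le\kappa(1)t$. Hence $|g_{1,b}'(t)|\le e^{-bt}(1+bt)\kappa(1)\le\kappa(1)$, which settles the case of $\kappa$. Since $g_{1,b}$ and $g_1$ vanish at $0$ and $\infty$,
\[
\bw(1,b)=2\int_0^\infty(g_{1,b}')_+\le2\int_0^\infty(g_1')_+=\bw(1).
\]

For the Zolotarev distance, (\ref{norms}) gives $1+\bz(1,b)=(1+b)\int_0^\infty e^{-bt}v_1(t)\,\dif t$. This tends to $1+\bz(1)\in[1,\infty]$ as $b\downarrow0$. For $b>0$, let $X:=(1+b)X_{1,b}$. By (\ref{stoploss}),
\[
\frac{\partial}{\partial b}\,\bz(1,b)=\int_0^\infty\big(1-(1+b)t\big)e^{-bt}v_1(t)\,\dif t=\frac1{1+b}\Big(\frac{\E X^2}2-\frac{\E X^3}6\Big).
\]
We must show that this is not positive.

The variable $X$ is the PIT, without absorption or background, of a light curve bounded below by $b/(1+b)$. Let $\tau$ and $\Prob^0$ now refer to that curve. Then $\tau$ is Lipschitz. By Lemma \ref{L.time}, under $\Prob^0$ its derivative $m$ is a bounded nonnegative stationary process with mean $1$, and $X$ has the law of $\int_0^Ym(u)\,\dif u$. Let $\sigma$ be the convolution of $m$ with $e^{-|u|}/2$, so that
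\[
\sigma(u)\pm\sigma'(u)=\int_0^\infty e^{-r}m(u\pm r)\,\dif r,\qquad\sigma-\sigma''=m\quad\text{a.e.}
\]
For $j=2,3$,
\[
\frac{\E X^j}{j!}=\int_{0<u_1<\dots<u_j}e^{-u_j}\,\E^0[m(u_1)\cdots m(u_j)]\,\dif u_1\cdots\dif u_j.
\]
By stationarity, $\E X^2/2=\E^0[m(\sigma+\sigma')]=\E^0[m(\sigma-\sigma')]=\E^0[m\sigma]$. Centering at $u_2$, we also get $\E X^3/6=\E^0[m(\sigma^2-\sigma'^2)]$. Substituting $m=\sigma-\sigma''$, one checks the identity
\[
m(\sigma^2-\sigma'^2)-m\sigma=(\sigma-1)^2\Big(1+\frac{\sigma+m}2\Big)+(\sigma-1)+\Big(\frac{\sigma'^3}3+\frac{\sigma'(1-\sigma^2)}2\Big)'.
\]
We integrate it over $[0,1]$ and take expectations. The last two terms disappear, by $\E^0\sigma=1$ and stationarity. Therefore
\[
\frac{\E X^3}6-\frac{\E X^2}2=\E^0\Big[(\sigma-1)^2\Big(1+\frac{\sigma+m}2\Big)\Big]\ge0.\qedhere
\]
\end{proof}

\end{document}
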